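# Dantzig's Dual Simplex Method Can Be Superpolynomial under Every Small Nondegenerate Perturbation of a Totally Unimodular LP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno shows that Tardos's algorithm, with the dual simplex method and Dantzig's rule as its subroutine, is strongly polynomial for totally unimodular linear programming (LP) if its subproblems are nondegenerate. In this paper, we ask whether a small perturbation of the costs can always remove the degeneracy and keep the number of pivots polynomial. The answer is negative. We show that there are minimum cost flow problems with $n$ arcs and costs in $\{0,1,\dots,8\}$, each with an initial basis, with the following property. For every dual nondegenerate cost vector that differs from the given one by less than $1/(2n)$ in each element, the method makes $n^{\Omega(\log n)}$ pivots from that basis. The perturbation is fixed during the run, but it may depend on all the data. In contrast, a suitable perturbation of the supplies is known to exist for the primal network simplex method.

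**Keywords:** Linear programming, Dual simplex method, Dantzig's rule, Degeneracy, Perturbation, Totally unimodular.

## 1 Introduction

Mizuno [17] combines the algorithm of Tardos [20] with bounds of Kitahara and Mizuno [13, 14] to solve an LP problem

$$\min\ c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge 0 \tag{1}$$

and its dual

$$\max\ b^Ty \quad\text{subject to}\quad A^Ty+z=c,\ z\ge 0, \tag{2}$$

where $A$ is an $m\times n$ matrix of rank $m$. His algorithm rounds $c$ to vectors of small integers. It solves the resulting subproblems by the dual simplex method with Dantzig's rule, in which a most negative basic variable leaves the basis. By [13], this method generates a number of distinct solutions of (2) that is polynomial in $m$, $n$, and the ratio of the largest to the smallest positive element of $z$ over all basic feasible solutions. The ratio is polynomial when $A$ is totally unimodular and the costs are small integers. To turn this into a bound on pivots, Mizuno assumes that each dual subproblem is *nondegenerate*, that is, $z_j>0$ for every nonbasic $j$ at every dual feasible basis.

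The usual way to obtain nondegeneracy is to perturb the data, and it works for the primal simplex method on a network. If we add $1/(4n)$ to each element of an integer vector $b$, every basic variable becomes a nonzero multiple of $1/(4n)$. By [14], Dantzig's rule then makes a number of pivots polynomial in $m$, $n$, and $\|b\|_\infty$. This perturbation corresponds to the strongly feasible trees of Cunningham [6], and its use with Dantzig's rule goes back to Orlin [18]. It is natural to ask whether Mizuno's subproblems always have a good perturbation too.

We show that they do not, even for networks. We prove that there are an incidence matrix $A$, an integer vector $b$, a vector $\bar c\in\{0,\dots,8\}^n$, and a basis $B^0$ such that the dual simplex method with Dantzig's rule makes $n^{\Omega(\log n)}$ pivots from $B^0$ for **every** $c$ that makes (2) nondegenerate and satisfies

$$\|c-\bar c\|_\infty<\frac1{2n}. \tag{3}$$

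Since $\bar c$ is a small integer vector, Mizuno's algorithm passes this problem directly to the dual simplex method. The result covers lexicographic perturbations, random perturbations satisfying (3), and perturbations computed from $A$, $b$, $\bar c$, and $B^0$ with unlimited effort.

Zadeh [21] gives networks on which Dantzig's rule is exponential, using particular costs of exponential size. Cornelissen and Manthey [5] prove a polynomial lower bound for the primal network simplex method with random costs. Christ and Yannakakis [4] give superpolynomial lower bounds that survive small perturbations for Markov decision problems, whose matrices are not totally unimodular. Gopalan et al. [9] and Kane, Lovett, and Rao [11] show that edge labels of a complete bipartite graph must come from a superpolynomially large group if no cycle sums to zero. Results of this kind obstruct the use of the bound in [13], but they do not give a long path.

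Other pivoting rules behave better. Polynomial bounds are known for some dual network simplex methods [19] and, under conditions on the data, for randomized shadow vertex methods [2, 7]. Short sequences of degenerate pivots are constructed in [3, 15].

Our proof has two parts. In Section 2, we show that a complete graph with arbitrary weights and no cycle of weight zero contains a large copy of Zadeh's network. Moreover, a copy can be found by asking only for the signs of polynomially many cycles. In Sections 3 and 4, we build a network on which Dantzig's rule itself asks these questions, finds the copy, and then follows its long path. The idea of making the network simplex method perform a computation appears in Disser and Skutella [8].

In this paper, paths and cycles are simple and have a direction of traversal. Their weight is the sum of the weights of the forward arcs minus that of the backward arcs. We write $-P$ for the reverse of $P$. A *weight* on the complete graph $K_N$ is a function with $w(v,v')=-w(v',v)$.

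## 2 A long parametric path for every cost vector

The following network $Z_k$ is a variant of that of Zadeh [21]; see also [8]. It has nodes $s_j,t_j$ $(0\le j\le k)$, an arc $f_0=(s_0,t_0)$, and the arcs

$$f_j=(s_j,s_{j-1}),\quad f_j'=(t_{j-1},t_j),\quad g_j=(s_j,t_{j-1}),\quad g_j'=(s_{j-1},t_j)$$

for $1\le j\le k$. Define paths from $s_j$ to $t_j$ by $P_0=Q_0=f_0$ and

$$P_j=f_j+P_{j-1}+f_j',\qquad Q_j=g_j-P_{j-1}+g_j'.$$

The *test cycles* of level $j$ are $g_j-Q_{j-1}-f_j$ and $g_j'-f_j'-Q_{j-1}$.

Let $U_j=2^{j-1-k}$. Consider flows of value $\lambda\in\Re$ from $s_k$ to $t_k$ that are at most $U_j$ on $f_j,f_j'$ and at least $0$ on $g_j,g_j'$ $(j\ge1)$. There are no other bounds. Let $F_k(\lambda)$ be the minimum weight of such a flow.

**Lemma 1** *Suppose that all the test cycles have positive weight. Then $F_k$ is piecewise linear and has $2^k$ distinct slopes on $[0,1]$. The optimal flow is at most $|\lambda|$ in absolute value on each arc, and it is $\lambda P_k$ if $\lambda\le0$.*

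**Proof:** Define $F_j$ for the subnetwork $Z_j$ with the same bounds. We show by induction that $F_j$ is convex and has $2^j$ slopes, all attained on $[0,2^{j-k}]$, of which the least is $w(P_j)$ and the greatest is $w(Q_j)$. This is clear for $j=0$.

Put $\kappa=w(f_j)+w(f_j')$, $\alpha=w(g_j)-w(f_j)$, and $\beta=w(g_j')-w(f_j')$. If $g_j$ and $g'_j$ carry $\gamma$ and $\gamma'$, then $f_j$ and $f_j'$ carry $\lambda-\gamma$ and $\lambda-\gamma'$, and the least weight is

$$\kappa\lambda+\alpha\gamma+\beta\gamma'+F_{j-1}(\lambda-\gamma-\gamma').$$

The test cycles give $\alpha,\beta>w(Q_{j-1})$, so this expression is strictly increasing in $\gamma$ and $\gamma'$. Hence $\gamma=\gamma'=\max\{0,\lambda-U_j\}$. The flow through $Z_{j-1}$ is then $\lambda$ for $\lambda\le U_j$, and $2U_j-\lambda$ otherwise.

Each slope $p$ of $F_{j-1}$ thus yields the slopes $\kappa+p$ and $\kappa+\alpha+\beta-p$, and all slopes of the second kind exceed those of the first. The extreme ones are $w(P_j)$ and $w(Q_j)$. The assertions about the optimal flow follow from the same formulas. ■

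We call a subdivision of $Z_k$ in $K_N$ *good* if all its test cycles have positive weight. To find one, we use a variant of the differencing method of Karmarkar and Karp [12]. Its input is an integer $h$ and numbers $\xi_1,\dots,\xi_L$. A *cluster* is a set of indices. Its *magnitude* and *sign* are those of the sum of its numbers, and a zero sum gets a random sign.

**Procedure**

**Step 0:** Make each index a cluster. Perform $h$ rounds, each consisting of Steps 1 and 2.

**Step 1:** Put all the clusters in one group, and repeat the following $h$ times. Record the largest difference $r$ between two magnitudes in the same group, with $r=0$ if there is no such pair. Then split every group by cutting the range of its magnitudes into eight equal intervals.

**Step 2:** In each group, choose a maximum matching between the positive and the negative clusters uniformly at random. Replace each matched pair by its union, and discard the unmatched clusters.

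A *candidate* is the union of any two clusters present at the start of the same round.

**Lemma 2** *Let $0<\eta<1$ and $L\ge 9\cdot16^h/\eta^2$. Let the $\xi_i$ be independent, with a common distribution that has finite support and is symmetric about $0$. Then there is an $\epsilon\ge0$ with the following properties.*

*(a) With probability at least $1-2\eta$, the index $1$ lies in a final cluster of magnitude at most $\epsilon$.*

*(b) If $\epsilon>0$, there are intervals $[l_i,u_i]$ $(1\le i\le h^2)$ with $l_1=\epsilon$ and $l_{i+1}=8u_i$, each of which contains the sum of some candidate with probability at least $\eta/(4h^2)$.*

**Proof:** The recorded numbers $r_1,\dots,r_{h^2}$ satisfy $r_{i+1}\le r_i/8$. This also holds between rounds, because each new magnitude is at most one eighth of the last recorded number. In particular, the final magnitudes are at most $r_{h^2}$.

Given the clusters and magnitudes of the current and all earlier rounds, the current signs are independent and uniform. This is true at first by symmetry. In Step 2, reversing both signs of a matched pair changes neither the probability of the matching nor the new magnitude, and it reverses the new sum. Hence the property is preserved.

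A group of $q$ clusters therefore leaves at most $\sqrt q$ unmatched in expectation. In round $j+1$ there are at most $8^h$ groups and at most $L/2^j$ clusters, each of size $2^j$. By the Cauchy–Schwarz inequality, the expected total number of discarded indices is at most

$$\sum_{j=0}^{h-1}\sqrt{2^j8^hL}\le3\cdot4^h\sqrt L\le\eta L.$$

The procedure treats the indices symmetrically, so the index $1$ is discarded with probability at most $\eta$. Let $\epsilon$ be the least number with $\Pr(r_{h^2}\le\epsilon)\ge1-\eta$. Then (a) holds, and $\Pr(r_{h^2}\ge\epsilon)>\eta$.

For (b), let $u_i$ be the least number such that $[l_i,u_i]$ contains a recorded number with probability at least $\eta/h^2$. Suppose that $u_i$ does not exist for some $i\le h^2$, and take the first such $i$. Each of the $i$ sets

$$[l_1,u_1),\ \dots,\ [l_{i-1},u_{i-1}),\ [l_i,\infty)$$

contains a recorded number with probability less than $\eta/h^2$. So there is an outcome in which all $h^2$ recorded numbers are at least $\epsilon$ and avoid these sets. They then lie in the $i-1$ intervals $[u_j,8u_j)$. Each of these holds at most one, which is a contradiction.

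Finally, consider the first round in which a recorded number lies in $[l_i,u_i]$, and two clusters attaining it. With conditional probability $1/4$, the larger is positive and the smaller is negative. The sum of their union is then the recorded number. ■

From now on $h$ is sufficiently large and $k=\lfloor h^2/2\rfloor$. In the next proof, we first bring a very long random path into use at almost no change of weight. We then use detours on that path to cancel the weight that was there before.

**Lemma 3** *There are an integer $N=2^{O(h)}$ and a randomized polynomial time algorithm with the following property. Given any rational weight $w$ on $K_N$, it finds a cycle of weight zero or a good subdivision of $Z_k$ with probability at least $1/2$.*

**Proof:** Define, for $i=1,2$,

$$L_i=\lceil9\cdot16^h/\eta_i^2\rceil,\qquad R_i=\lceil4h^3/\eta_i\rceil,$$

where $\eta_1=2^{-h}$, $E=2L_1(R_1+1)$, and $\eta_2=\eta_1/E$. Put $E'=2L_2(E+R_2)+1$.

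We build an auxiliary graph. Replace each arc of $Z_k$ by a *base path* of $E$ edges, and add the following to each base path.

- Attach $L_1(R_1+1)$ *ears*. These are new paths of $E'$ edges, parallel to pairwise vertex-disjoint edges of the base path. Divide them into a main pool and $R_1$ spare pools, each of size $L_1$.
- On the first ear of the main pool, attach *detours*. These are new paths of two edges, parallel to pairwise vertex-disjoint edges that avoid the ends of the ear. Provide a pool of $L_2-1$ detours for each edge of the base path, and $R_2$ spare pools of size $L_2$.

Add one more vertex $o$. The graph has $V=2^{O(h)}$ vertices. Let $N=10V^2$, and map the vertices independently and uniformly into $K_N$, with $w(v,v)=0$. The map is injective with probability at least $0.95$.

For an edge $(v,v')$, let $\tilde w(v,v')=w(o,v)+w(v,v')+w(v',o)$. Cycles have the same weight under $w$ and $\tilde w$. The *value* of an ear or a detour is its weight minus that of the edge it bypasses. It is the weight of a closed walk through independent uniform vertices, so its distribution is symmetric by reversal.

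On one base path, the ear values are independent with a common distribution $D_1$, and the detour values are independent with a common distribution $D_2$. For each edge $e$ of the base path, $\tilde w(e)$ also has distribution $D_2$ and is independent of the detour values. Let $\epsilon_i$ be given by Lemma 2 for $(D_i,L_i,\eta_i)$, and let $\epsilon=\max\{\epsilon_1,\epsilon_2\}$.

Run the procedure on the main pool, and reroute the base path through the ears in the final cluster containing the first ear. Next, for each original edge $e$ of the base path, run the procedure with $\xi_1=\tilde w(e)$ and the values in the pool of $e$. Reroute through the detours in the final cluster containing the index $1$.

The $\tilde w$-weight of the resulting path is the total of these $E+1$ cluster sums. By Lemma 2(a), except with probability $2\eta_1+2E\eta_2=4\cdot2^{-h}$, all these clusters exist and this weight is at most $\delta=(E+1)\epsilon$ in absolute value. We do this for all $4k+1$ arcs. If a test cycle now has weight zero, we output it. This settles the case $\epsilon=0$.

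Otherwise, run the procedure on all the spare pools. Rerouting through a candidate adds its sum to the weight of the path. Take the last $k$ intervals of Lemma 2(b) for an $i$ with $\epsilon_i=\epsilon$, and renumber them $[l_j,u_j]$ $(1\le j\le k)$. Since $E=2^{O(h)}$, we have

$$l_1\ge8^k\epsilon>2(4k+1)\delta.$$

Each of the paths for $g_j$ and $g_j'$ has a candidate with sum in $[l_j,u_j]$, except with probability $(1-\eta_i/(4h^2))^{R_i}\le e^{-h}$. If these candidates are used, each test cycle of level $j$ has weight at least

$$l_j-2u_{j-1}-(4k+1)\delta>0,$$

where $u_0=0$.

The algorithm need not know the intervals. For $j=1,\dots,k$, it chooses for each of $g_j,g_j'$ the candidate of least sum that makes the corresponding test cycle positive. The weight of that cycle increases with this sum, decreases with the sums chosen at level $j-1$, and does not depend on the other choices. By induction, the algorithm succeeds whenever some choice does. The total probability of failure is at most $0.05+O(h^22^{-h})$. ■

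The simplex method cannot read the digits of $w$. It can only detect signs of cycles, and the next lemma shows that this is enough. We use the ellipsoid method to learn from counterexamples, as do Maass and Turán [16].

**Lemma 4** *There is a deterministic strategy that finds a good subdivision of $Z_k$ for every real weight $w$ on $K_N$ with no cycle of weight zero. It asks a fixed number $2^{O(h)}$ of questions "is $w(C)<0$?" about cycles $C$. The questions and the output are computed from the earlier answers by Boolean circuits of total size $2^{O(h)}$.*

**Proof:** Let $\mathcal K$ be the set of weights $w'$ in the Euclidean unit ball such that $w'(C)\ge0$ whenever $w(C)>0$. The system $w'(C)\ge1$ over these cycles is feasible and has coefficients $0,\pm1$. By Cramer's rule, it has a solution of norm at most $2^{\mathrm{poly}(N)}$. Scaling a ball around that solution shows that $\mathcal K$ has volume greater than some $\nu=2^{-\mathrm{poly}(N)}$ independent of $w$.

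We use the central-cut ellipsoid method [10, Theorem 3.2.1]. Suppose that each rational point $\hat w$ it proposes is answered by a nonzero $\{0,\pm1\}$-vector $a$ with $a^Tw'\le a^T\hat w$ for all $w'\in\mathcal K$. Then, in time polynomial in $N$ and $\log(1/\nu)$, it finds an ellipsoid of volume at most $\nu$ containing $\mathcal K$.

Given $\hat w$, apply Lemma 3 to it. Ask for the true sign of the zero cycle, or of all the test cycles, that it returns. If a subdivision is returned and is good for $w$, stop. Otherwise, reversing a cycle if necessary, we have a cycle $C$ with $w(C)>0\ge\hat w(C)$, and we answer with the incidence vector of $-C$. By the choice of $\nu$, we must stop before the ellipsoid method finishes.

We remove the randomness by Adleman's argument [1]. All proposed points can be encoded in $s=2^{O(h)}$ bits, and success in Lemma 3 can be checked. By the union bound, there are $s+1$ outcomes of its random choices such that, for each $s$-bit input, at least one succeeds. Fix them. The resulting computation takes time $2^{O(h)}$, so it is performed by circuits of that size. Dummy questions are added after success. ■

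## 3 A network

Our network has a root $0$. The column of $A$ for an arc $(v,v')$ has $-1$ in row $v$ and $+1$ in row $v'$, and the row of the root is deleted. Thus $b_v$ is the demand of $v$, and the arc is the constraint $y_{v'}\le y_v+c_{vv'}$, where $y_0=0$.

A basis is a spanning tree. Deleting a tree arc separates a set $S$ from the root. The flow on that arc is $b(S)=\sum_{v\in S}b_v$ if it enters $S$, and $-b(S)$ otherwise. When the arc leaves the basis, $y$ moves on $S$ until another constraint becomes tight. It moves upward if $b(S)>0$ and downward if $b(S)<0$.

We specify the integer costs $\bar c$ below. **We fix any $c$ satisfying (3) for which (2) is nondegenerate.** The costs of a cycle under $c$ and $\bar c$ differ by less than $1/2$, and each nonbasic $z_j$ is the cost of a cycle. Hence a dual feasible tree for $c$ is dual feasible for $\bar c$, and a pivot for $c$ is a pivot for $\bar c$ with some choice among ties. By *height* and *slack* we always mean the values of $y$ and $z$ computed from $\bar c$.

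**The core.** The core consists of the root, *hubs* $1,\dots,N$, and an *edge node* $e_{vv'}$ for each pair $\{v,v'\}\subset\{0,\dots,N\}$. Each edge node $e=e_{vv'}$ has two *links* $(v,e)$ and $(v',e)$ of cost $0$, and an arc $(e,0)$ of cost $6$. Each hub $v$ has arcs $(0,v)$ and $(v,0)$ of cost $1$.

In a dual feasible tree of the core, the hubs have heights in $[-1,1]$. An edge node either has a height in $[-1,1]$ or is a leaf at height $-6$. In the latter case we say that it is *down*. Define

$$w(v,v')=c_{ve}-c_{v'e},\qquad e=e_{vv'}.$$

The *core problem* is (1) restricted to the core, with demands that we call *loads*. A flow $\varphi\in[l,u]$ from $v$ to $v'$ is represented by

$$x_{ve}=\varphi-l,\qquad x_{v'e}=u-\varphi. \tag{4}$$

The load of $e$ is then $u-l$, and the cost is $w(v,v')\varphi$ plus a constant. Thus the loads encode the capacities and supplies of a flow problem on the complete graph.

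**The gates.** We put $b_v=0$ on the core. Its loads are supplied by a sequence of *gates*. Each gate has a *mass* $\omega\ge4$ and a *target*, which is a core node. If the target is the root, we call it a *logic gate*.

An *upward* gate consists of a *trigger* $\tau$ and a *body* $p_1,\dots,p_q$, where $q=\lceil\omega\rceil$. Each body node has demand $\omega/q\in[4/5,1]$. The trigger has demand $\rho\in(1,5/4)$, and these rational numbers $\rho$ strictly decrease along the sequence of gates. Each node of the gate has an *initial arc* expressing $y\ge0$. The other arcs express

$$y_\tau\le6,\qquad y_\tau\le y_{p_1}+3,\qquad y_{p_i}\le y_{p_{i+1}}+2,\qquad y_{p_q}\le y_{\rm target}+7,$$

and $y_\tau\le y_v+8$ for each *input node* $v$. A *downward* gate is obtained by reversing all these arcs and negating the demands.

The inputs of a gate are earlier logic gates of the opposite direction, and its input nodes are their last body nodes. There is one exception, called a *reader*. It is an upward logic gate whose input nodes are all the edge nodes and the last body node of the next gate. That next gate is a downward logic gate without inputs. A logic gate that is an input of $d$ gates has mass $4+2d$.

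Let $B^0$ consist of all the initial arcs and the arcs $(v,0)$ of the core. Every other arc has slack at least $1$, so $B^0$ is dual feasible for $c$. The feasible region of (2) is bounded, so (1) has an optimal solution.

**Lemma 5** *Suppose that the loads are those of a nonnegative flow $x^*$ supported on links. Then the core problem has a unique optimal solution, and it is supported on links.*

**Proof:** Adding the initial arcs to a dual feasible tree of the core gives a dual feasible tree of the whole network, because the other gate arcs have slack at least $1$. So the core problem is dual nondegenerate, and its optimal solution $x$ is unique.

Decompose $x-x^*$ into conformal cycles. Each has nonpositive cost. It can traverse an arc other than a link only forward, and this would make its cost under $\bar c$ at least $1$. Hence it uses only links. ■

We say that a gate *starts* when the initial arc of its trigger leaves the basis. A tree is *at rest* if it contains a spanning tree of the core and each gate is in one of the following states. Heights are negated for a downward gate.

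- *Waiting:* all its nodes hang on their initial arcs.
- *Blocked:* the body hangs on its initial arcs, and the trigger hangs at height $1$ from a fired input.
- *Fired:* the body hangs from the target as a path $p_q,\dots,p_1$. The trigger hangs from the root at height $6$, or, for a reader, from the next gate at height $1$.

The current load of a core node is the sum of the masses of the fired gates that target it, counted negatively for downward gates. At rest, the flows in the core are those of the core problem with these loads.

**Lemma 6** *Suppose that, whenever a reader starts, all core flows are at least $-1$ and every edge node that is down has load $-3/2$. Then Dantzig's rule behaves as follows from $B^0$.*

*(a) The gates start in order. When a gate starts, every flow exceeds $-5/4$.*

*(b) A reader fires if and only if no edge node is down. Any other gate fires if and only if none of its inputs has fired. The tree returns to rest after each gate, or after the next gate in the case of a reader, with no pivot in the core in between.*

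*(c) Until all flows are at least $-1$, every other pivot is a pivot of the core problem with the current loads.*

**Proof:** At rest, the only negative flows outside the core are on initial arcs. They are $-\rho$ for waiting triggers and at least $-1$ for body nodes. Here we use that the mass of a logic gate exceeds the total absolute demand of the triggers hanging from it. So, while some flow is less than $-1$, Dantzig's rule selects a core arc or starts the first waiting gate.

Suppose that a core arc is selected. The only gate nodes that move are fired bodies hanging from moving core nodes. For all core heights in $[-6,1]$, the following arcs have slack at least $1$:

- the arcs between unfired bodies and their targets;
- the arcs between edge nodes and triggers of readers;
- the initial arcs of fired bodies;
- the arcs between fired bodies and their own triggers.

No other gate arc crosses the cut. Hence a core arc enters, and the tree remains at rest.

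Now suppose that an upward gate starts; the downward case is symmetric. All flows are at least $-\rho>-5/4$. If an input has fired, its last node is at height $-7$. The trigger then stops at height $1$, and the gate is blocked. If the gate is a reader and an edge node is down, the trigger stops at height $2$. The flow from that edge node to the root remains positive, since it is $3/2-\rho$.

Otherwise the input arcs allow a height of at least $7$, and the following pivots occur.

1. The trigger rises to height $3$ and meets $p_1$.
2. The initial arc of $p_1$ leaves, and $\tau,p_1$ rise by $2$ and meet $p_2$.
3. The initial arc of $p_2$ leaves, and the three nodes rise by $1$, until $y_\tau=6$.
4. The arc between $\tau$ and $p_1$ leaves, and $p_1,p_2$ rise to meet $p_3$.
5. The initial arcs of $p_3,\dots,p_q$ leave in turn, until the body hangs from its target.

In items 2–5, the leaving arc has flow at most $-8/5$ and all other flows exceed $-5/4$. So these pivots are forced, and the gate fires.

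It remains to consider the gate after a reader. It starts at once, because the core flows are at least $-1$. Its mass is $6$. In its last descent, its last node meets the reader's trigger at height $-6$ or $-2$. The arc from which that trigger hangs then has flow $\rho-6$, so it leaves. The body and the trigger descend together until the last node is at height $-7$ and the trigger is at height $1$. The tree is now at rest.

By nondegeneracy the method is finite, and it cannot stop while a gate is waiting. So every gate starts. ■

## 4 Questions and the number of pivots

In this section we choose the sequence of gates so that Dantzig's rule executes the strategy of Lemma 4.

Give a downward logic gate the value $1$ if it fires, and an upward logic gate the value $1$ if it does not. Otherwise the value is $0$. By Lemma 6, ordinary upward gates compute OR and downward gates compute AND. Gates with one input copy a value, and gates without inputs give constants.

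We will ask every question for both $C$ and $-C$, so that each answer is available together with its negation. By De Morgan's laws, the gates can then evaluate any Boolean circuit of the answers, and its negation, with polynomial overhead. We can therefore make a gate with any given target and mass fire exactly when a computed bit is $1$. To act on a node chosen by the strategy, we provide one such gate for every possible target.

**Resetting the loads.** The loads that we set will be multiples of $2^{-k}$ of absolute value at most $1000$. To change a load by $d$, write

$$d+2^{12}=\sum_{i\in I}2^i,\qquad I\subset\{-k,\dots,12\}.$$

First fire an upward gate of mass $4+2^i$ for each $i\in I$. Then fire $|I|$ downward gates of mass $4$ and one of mass $2^{12}$. A *reset* does this for every core node other than the root. The new loads of edge nodes will always be nonnegative.

After a reset no edge node is down. Indeed, after its upward gates an edge node has load greater than $5/4$, so it is not down when the next gate starts, by Lemma 6(a). Its load is nonnegative for the rest of the reset. It could go down again only by moving without any hub, and this requires a negative load.

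**Asking a question.** Let $C=(v_1,v_2,v_3,\dots)$ be a cycle of hubs, and put $e=e_{v_1v_2}$ and $e'=e_{v_2v_3}$. Let $x^*$ be $100$ on both links of $e_{0v_1}$, $4$ on $(v_2,e)$, $0$ on $(v_2,e')$, $12$ on the other links of $C$, and $0$ elsewhere.

**Step 1:** Reset the loads to those of $x^*$.

**Step 2:** Fire an upward gate of mass $19/4$ with target $v_2$.

**Step 3:** Fire a downward gate of mass $35/2$ with target $e$.

**Step 4:** Run a reader and the gate after it.

**Lemma 7** *We have $w(C)\ne0$. The reader satisfies the assumption of Lemma 6, and its value is $1$ if and only if $w(C)<0$.*

**Proof:** The feasible flows on links are obtained from $x^*$ by sending $\theta\in[0,4]$ units around $C$, at cost $\theta w(C)$. By Lemma 5, $w(C)\neq0$. The optimum is $\theta=0$ if $w(C)>0$, and $\theta=4$ otherwise.

When the first gate after Step 1 starts, all core flows are multiples of $4$ and exceed $-5/4$. So the tree is optimal for the core and contains the support of the optimal flow. In particular, $e$ hangs from $v_1$. The node $v_2$ hangs from $e$ if $w(C)>0$, and from $e'$ if $w(C)<0$.

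Step 2 changes the load of $v_2$ from $-4$ to $3/4$. Its tree link gets flow $-3/4$, and the other flows in the support remain positive. No core pivot follows, because the initial arc of a waiting trigger has flow less than $-1$.

Step 3 changes the load of $e$ from $16$ to $-3/2$. This affects only $(v_1,e)$ and the links of $e_{0v_1}$, and the latter remain positive.

If $w(C)>0$, the flow on $(v_1,e)$ is $-3/2+3/4=-3/4$, and nothing moves. If $w(C)<0$, it is $-3/2$, so this link leaves and $e$ goes down alone. In both cases all core flows are now at least $-3/4$, and no other edge node is down. The assertion follows from Lemma 6(b). ■

By induction on the questions, the gates execute the whole strategy and compute a good subdivision of $Z_k$.

**The last steps.** Add to the subdivision the edge from $t_k$ to the root. Impose each bound of Lemma 1 on one edge of the corresponding path. Let all remaining lower and upper bounds on the edges in use be $-100$ and $100$. Give all unused edges the bounds $l=u=0$.

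Through (4), sending $\lambda$ units from $s_k$ to the root defines loads $d(\lambda)$. Only the load of $s_k$ depends on $\lambda$, with coefficient $-1$. By Lemmas 1 and 5, the optimal value of the core problem for $|\lambda|\le4$ is $F_k(\lambda)$ plus an affine function.

The last gates reset the loads to $d(-4)$ and then fire a downward gate of mass $8$ with target $s_k$. That gate changes the loads to $d(4)$ in one pivot.

**Lemma 8** *After that gate fires, Dantzig's rule visits at least $2^k$ distinct trees.*

**Proof:** We first show that the tree is optimal for $d(-4)$ when the first gate after the reset starts. Replace all the bounds $U_j$ by $0$. This makes the loads multiples of $4$, and it changes each tree flow by at most $2\sum_jU_j<2$. The modified flows exceed $-5/4-2$, so they are nonnegative. Hence the tree is optimal for the modified loads.

By Lemma 1, the optimal flow for $d(-4)$ sends $-4$ along $P_k$ and the edge to the root. It is feasible, and hence optimal, for the modified bounds too. Its representation (4) has the same support in both problems. By uniqueness the tree contains this support, so it is optimal for $d(-4)$.

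We now argue as Zadeh [21] does. Suppose that the current tree is optimal for some $\lambda\ge-4$, and that the largest such $\lambda$ is $\lambda_1<1$. Its core flows are affine in $\lambda$ with slopes $0,\pm1$. At the actual value $\lambda=4$, the most negative flow is $\lambda_1-4<-3$, and it is attained only on arcs whose flow vanishes at $\lambda_1$. Dantzig's rule selects one of these arcs. The pivot does not change the basic solution for $\lambda_1$, so the new tree is also optimal for $\lambda_1$.

Since the method is finite, it visits an optimal tree for every $\lambda\in[0,1]$. The objective value of one tree is affine in $\lambda$, while the optimal value has $2^k$ slopes on this interval. ■

The network does not depend on $c$. It has $2^{O(h)}$ gates, each with $2^{O(h)}$ arcs, so $n=2^{O(h)}$, while $k=\lfloor h^2/2\rfloor$. Multiplying $b$ by a common denominator makes it integral and changes no pivot. Thus we obtain the following theorem.

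**Theorem 1** *There is a constant $\sigma>0$ such that, for infinitely many $n$, there are an incidence matrix $A$ of a network with $n$ arcs, an integer vector $b$, a vector $\bar c\in\{0,1,\dots,8\}^n$, and a basis $B^0$ with the following property. Let $c$ be any vector with $\|c-\bar c\|_\infty<1/(2n)$ for which (2) is nondegenerate. Then $B^0$ is dual feasible, (1) has an optimal solution, and the dual simplex method with Dantzig's rule makes at least*

$$n^{\sigma\log n}$$

*pivots from $B^0$, however ties for the leaving variable are broken.*

**Corollary 1** *Solve the problem with costs $\bar c$ from $B^0$ by Dantzig's rule, and break ties in the ratio test according to any fixed $c$ as in Theorem 1. Then $n^{\Omega(\log n)}$ consecutive pivots are degenerate. In particular, this holds for every fixed lexicographic rule.*

**Proof:** As observed in Section 3, the pivots for $c$ are pivots for $\bar c$. For $\bar c$, every positive element of $z$ in a basic solution lies in $[1,8n]$. By [13], only polynomially many distinct dual solutions are generated, and a solution that has been left is never visited again. A lexicographic rule corresponds to $c=\bar c+\sum_i\varepsilon^id_i$, where $d_1,\dots,d_n$ is a basis of $\Re^n$ and $\varepsilon>0$ is sufficiently small. ■

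## 5 Concluding remarks

Theorem 1 shows that the nondegeneracy assumption in [17] cannot be removed by one small perturbation of each subproblem, if the initial basis is arbitrary. In particular, the dual network simplex method has no perturbation that does for Dantzig's rule what Cunningham's does in the primal method.

The theorem concerns a specified initial basis and a perturbation fixed during the run. It does not cover methods that perturb again after observing a stall, or that switch to another pivoting rule as suggested in [17]. Our networks are also not explicit, because Lemma 4 fixes random choices by a counting argument.

The exponent $\log n$ comes from the differencing method, which gives $\Theta(\log^2N)$ separated scales in polynomial time. We do not know whether the bound in Theorem 1 can be raised to $2^{n^{\Omega(1)}}$.
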